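\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newenvironment{sketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\myparagraph}[1]{\par\medskip\noindent\textbf{#1}\quad}
\newcommand{\dv}[3]{#1(#2\,\|\,#3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}

\title{Precision-Recall Frontiers for All Data-Processing Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence frontiers describe the trade-off between the precision and the recall of a generative model through the distributions that are close to both the model and the data. When closeness is measured by a single R\'enyi divergence, the optimal distributions are known to be normalized power means of the two densities. We characterize the optimal distributions for all divergences that obey the data processing inequality, and for any number of reference distributions, each with its own divergence. Every frontier is attained by monotone homogeneous functions of the densities that satisfy an explicit rearrangement inequality, and no smaller closed class has this property. With two references the inequality is automatic, and no member of the class can be omitted. With three it cannot be checked on boundedly many points at a time. We also compute the frontier for R\'enyi divergences of mixed orders and directions, and show that no other smooth $f$-divergences allow it to be computed by normalizing their pointwise mean.
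\end{abstract}

\section{INTRODUCTION}

A generative model $Q$ can produce samples that the target $P$ would not, and it can miss parts of $P$. \citet{sajjadi} separated these two failures with a precision-recall curve. \citet{djolonga} placed that curve in a wider family: they introduced an auxiliary distribution $R$ and studied the Pareto frontier of its R\'enyi divergences to $P$ and $Q$. Their main result (Propositions 1 and 2 there) is that the frontier of order $\alpha$ is traced by the densities
\begin{equation}\label{eq:power}
r\propto\big(\lambda p^{b}+(1-\lambda)q^{b}\big)^{1/b},\qquad\lambda\in[0,1].
\end{equation}
Here $b=\alpha$ when $R$ is the second argument of both divergences (the inclusive case), and $b=1-\alpha$ when it is the first (the exclusive case).\footnote{The two exponents are interchanged in the printed statement of their Proposition 1. We follow the computation in their appendix.}

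The proof of \eqref{eq:power} merges the two objectives into one by an algebraic identity. This identity extends to several references \citep{amari,tang}, but it needs the same order and the same direction in every objective. Djolonga et al.\ asked whether other divergences can be used. Later work evaluates general $f$-divergences along the mixture path \citep{pillutla}, or minimizes weighted sums of one smooth $f$-divergence numerically \citep{tang}. Neither identifies the Pareto optimal distributions in general.

In this paper we identify them, assuming only that the divergences do not increase under data processing. We need no convexity, continuity or integral form, and no condition on the supports.

\myparagraph{Contributions} (1) For any $m$ reference distributions we determine the smallest closed class of distributions that attains the frontier of every choice of $m$ divergences (Proposition~\ref{prop:main}). (2) We show that every member of the class is indispensable if $m=2$ or the space is finite, and that this can fail otherwise (Propositions~\ref{prop:main} and~\ref{prop:three}). (3) We extend \eqref{eq:power} to R\'enyi divergences of different orders and directions, and prove a converse (Propositions~\ref{prop:renyi} and~\ref{prop:converse}). (4) For two references we reduce every frontier to a problem about concave curves on $[0,1]$ (Proposition~\ref{prop:roc}).

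\medskip
To see what form the answer should take, let $P,Q,R$ be positive distributions on a finite set. Suppose that both $r/p$ and $r/q$ are larger at $x$ than at $y$. Moving a little mass of $R$ from $x$ to $y$ evens out both ratios, and so brings $R$ closer to $P$ and to $Q$ in every divergence. If no such move exists, then $r=\varphi(p,q)$ for a nondecreasing homogeneous function $\varphi$. With two references this turns out to be the only obstruction to optimality. With three, an improvement may have to move mass between arbitrarily many points at once, and a further condition on $\varphi$ appears.

\section{DIVERGENCE FRONTIERS}

All spaces are standard Borel. We fix distributions $P_1,\dots,P_m$ on $\X$, with $m\ge2$, and write $P,Q$ for them when $m=2$. Lower-case letters denote densities with respect to a measure $\mu$ dominating the distributions at hand, and $\mathbf p=(p_1,\dots,p_m)$. No definition below depends on the choice of $\mu$. Sets of distributions carry the total variation topology.

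\subsection{Choice of Divergence}

\begin{defn}
A \emph{divergence} assigns a value $\dv DRP\in[0,\infty]$ to each pair of distributions on a common space, in such a way that $\dv D{KR}{KP}\le\dv DRP$ for every Markov kernel $K$.
\end{defn}

This covers all $f$-divergences and the R\'enyi divergences of all orders in $[0,\infty]$. Swapping the arguments of a divergence gives a divergence, so inclusive and exclusive frontiers are treated together.

Write $(R',P')\preceq(R,P)$ if one kernel maps $R$ to $R'$ and $P$ to $P'$. Define
\[
\dv{E_\gamma}RP=\int(r-\gamma p)_+\,d\mu,\qquad
L_{P,R}(t)=\sup\Big\{\int\psi\,dR:\ 0\le\psi\le1,\ \int\psi\,dP\le t\Big\}.
\]
We use Blackwell's theorem for pairs \citep{blackwell,torgersen} in the following form:
\begin{equation}\label{eq:blackwell}
(R',P')\preceq(R,P)\iff\dv{E_\gamma}{R'}{P'}\le\dv{E_\gamma}RP\ \text{ for all }\gamma>0\iff L_{P',R'}\le L_{P,R}.
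\end{equation}

For a bounded nondecreasing $v\colon[0,\infty)\to\R$, put
\begin{equation}\label{eq:Dv}
\dv{D_v}RP=\int\Big(\int_{r(x)}^{p(x)}v\big(p(x)/s\big)\,ds\Big)\,d\mu(x).
\end{equation}
This is the $f$-divergence with $f(t)=\int_t^1v(1/s)\,ds$, plus $v(0+)-v(0)$ times the singular mass $R(p=0)=\lim_{\gamma\to\infty}\dv{E_\gamma}RP$. Hence it is a divergence. It is convex and Lipschitz in $R$, and adding a constant to $v$ does not change it. For $v=\one\{\cdot>1/\gamma\}$ it equals $E_\gamma-(1-\gamma)_+$. We also use \eqref{eq:Dv} for unbounded $v$ with $v(1)=0$, in which case the inner integral is nonnegative.

\subsection{Frontiers and Admissibility}

\begin{defn}
Given divergences $D_1,\dots,D_m$ and a class $\Mc$ of distributions, the \emph{frontier over $\Mc$} is the set of minimal points, in the coordinatewise order, of
\[
\big\{\big(\dv{D_1}R{P_1},\dots,\dv{D_m}R{P_m}\big):R\in\Mc\big\}.
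\]
If no class is named, $\Mc$ consists of all distributions on $\X$. We say that $R'$ \emph{dominates} $R$ if $(R',P_i)\preceq(R,P_i)$ for each $i$, and that $R$ is \emph{admissible} if no $R'\ne R$ dominates it.
\end{defn}

\citet{djolonga} discard a point only when all of its coordinates can be improved strictly. We also discard it when one coordinate can be improved at no cost in the others.

Say that $\Mc$ \emph{attains all frontiers} if, for every $D_1,\dots,D_m$, the frontier over $\Mc$ equals the unrestricted one. This holds if every distribution is dominated by a member of $\Mc$. Conversely, such a class must contain every admissible $R$. Indeed, consider the convex divergences
\[
\dv{D_i}{R'}{P'}=\sup_{\gamma>0}\big(\dv{E_\gamma}{R'}{P'}-\dv{E_\gamma}R{P_i}\big)_+ .
\]
Their frontier is $\{0\}$, and by \eqref{eq:blackwell} only $R$ attains it.

\section{CHARACTERIZATION OF THE FRONTIERS}

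The following functions take the place of the power means. We absorb the normalizing constant into them.

\begin{defn}
A \emph{mean} is a function $\varphi\colon[0,\infty)^m\to[0,\infty]$ that is nondecreasing in each coordinate and satisfies $\varphi(0)=0$ and $\varphi(tz)=t\varphi(z)$ for $t>0$. It is \emph{balanced} if, for all points $z^1,\dots,z^N$ and all permutations $\sigma_1,\dots,\sigma_m$ of $\{1,\dots,N\}$, the rearranged points $w^j=(z_1^{\sigma_1(j)},\dots,z_m^{\sigma_m(j)})$ satisfy
\begin{equation}\label{eq:balanced}
\min_j\varphi(w^j)\le\max_j\varphi(z^j).
\end{equation}
We denote by $\Cc$ the set of probability distributions with a density $\varphi(\mathbf p)$, where $\varphi$ is a balanced mean.
\end{defn}

For $m=2$ every mean is balanced: if $w^j$ has the smallest second coordinate, then $w^j\le z^{\sigma_1(j)}$. Our main result is the following.

\begin{prop}\label{prop:main}
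Let $P_1,\dots,P_m$ be arbitrary distributions on $\X$.
\begin{enumerate}
\item[(i)] Every distribution is dominated by a member of $\Cc$. In particular, $\Cc$ attains all frontiers.
\item[(ii)] $\Cc$ is compact, and it is the closure of the set of admissible distributions. It is therefore the smallest closed class that attains all frontiers.
\item[(iii)] If $m=2$ or $\X$ is finite, then $R$ is admissible if and only if $R\in\Cc$. In these cases a class attains all frontiers if and only if it contains $\Cc$.
\end{enumerate}
\end{prop}

\begin{sketch}
For continuous strictly increasing $v_i$, the minimizer of $\sum_i\dv{D_{v_i}}R{P_i}$ solves $\sum_iv_i(p_i/r)=\text{const}$ wherever it is positive, so it is a balanced mean of the densities. An exponential penalty produces such minimizers that nearly match a given $R$ in any finite list of divergences, and compactness yields (i). For (ii), condition \eqref{eq:balanced} is exactly what linear programming duality needs in order to separate $\{\varphi>1\}$ from $\{\varphi<1\}$, on a finite grid, by a function $\sum_iv_i(z_i)$. For $m=2$ we construct an exact separator. On a finite space, any improvement yields a violation of \eqref{eq:balanced}. Full proofs of all propositions are in the appendix.
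\end{sketch}

Part (i) gives one distribution that replaces $R$ for all divergences simultaneously. The next result shows that the balance condition and the hypothesis in (iii) are both needed.

\begin{prop}\label{prop:three}
Let $m=3$.
\begin{enumerate}
\item[(i)] There are arbitrarily large finite sets $\X$ with positive distributions $P_1,P_2,P_3,R$ such that $r=\varphi(\mathbf p)$ for a mean $\varphi$, and on each proper subset of $\X$ the density $r$ agrees with some balanced mean of $\mathbf p$, but $R\notin\Cc$.
\item[(ii)] On a countably infinite set there are positive $P_1,P_2,P_3$ for which $\Cc$ has an inadmissible member.
\end{enumerate}
\end{prop}

\begin{sketch}
We start from a planar set with a signed weighting whose sums vanish along lines in three directions, and turn this weighting into an improving direction for $R$. In (i) the weighting cannot be confined to a proper subset, and in (ii) it cannot be confined to a finite one.
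\end{sketch}

\section{COMPUTING THE FRONTIERS}

We now locate the frontier inside $\Cc$ for given divergences.

\subsection{R\'enyi Divergences of Mixed Orders}

Let $\alpha_1,\dots,\alpha_m\in(0,\infty)$. Let the $i$-th objective be either $\dv{D_{\alpha_i}}{P_i}R$, in which case we set $b_i=\alpha_i$, or $\dv{D_{\alpha_i}}R{P_i}$, in which case we set $b_i=1-\alpha_i$. Write $\ell_b(t)=(t^b-1)/b$ and $\ell_0=\log$. For $\lambda$ in the probability simplex $\Delta\subset\R^m$, put $\varphi_\lambda(z)=0$ if $z_i=0$ for some $i$ with $b_i\le0$, and otherwise
\begin{equation}\label{eq:mixed}
\varphi_\lambda(z)=\sup\Big\{s>0:\sum_i\lambda_i\,\ell_{b_i}(z_i/s)>0\Big\},\qquad\sup\emptyset=0.
\end{equation}
Let $R_\lambda$ have density proportional to $\varphi_\lambda(\mathbf p)$.

\begin{prop}\label{prop:renyi}
Assume that $\int\min_ip_i\,d\mu>0$, or that all $b_i$ are positive. Then the finite points of the frontier are exactly the finite objective vectors of the distributions $R_\lambda$, $\lambda\in\Delta$, and each is attained by only one distribution. Every $R$ with finite objectives is matched or improved in all of them by some $R_\lambda$.
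\end{prop}

\begin{sketch}
Dividing $\varphi_\lambda(\mathbf p)$ by its integral $Z$ preserves the first-order conditions, but changes the weights from $\lambda_i$ to $\lambda_iZ^{-b_i}$. A fixed point argument shows that all positive weights are reached.
\end{sketch}

With equal exponents, \eqref{eq:mixed} is the power mean in \eqref{eq:power}. As a new example, the frontier of $\dv{D_{\rm KL}}PR$ against the R\'enyi divergence $\dv{D_2}QR$ is traced by
\[
r\propto\lambda p+\sqrt{\lambda^2p^2+(1-\lambda^2)q^2},\qquad\lambda\in[0,1].
\]
The same recipe, which solves a scalar equation at each point and then normalizes, can be written down for any smooth $f$-divergences. It is correct only in the cases just covered.

\begin{prop}\label{prop:converse}
Let $v_1,v_2\in C^3(0,\infty)$ satisfy $v_i'>0$ and $v_i(1)=0$. For $\kappa>0$ and $z\in(0,\infty)^2$, let $\psi_\kappa(z)$ be the root $s$ of $\kappa v_1(z_1/s)+v_2(z_2/s)=0$. The following are equivalent.
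\begin{enumerate}
\item[(i)] For every $\kappa>0$ and all positive $P,Q$ on a finite set, the distribution proportional to $\psi_\kappa(p,q)$ attains a point of the frontier of $(\dv{D_{v_1}}\cdot P,\dv{D_{v_2}}\cdot Q)$.
\item[(ii)] $v_i=c_i\ell_{b_i}$ for some $c_i>0$ and $b_i\in\R$, $i=1,2$. Thus each $D_{v_i}$ is an increasing function of a R\'enyi divergence in one of its two directions.
\end{enumerate}
\end{prop}

\subsection{Two Distributions and Arbitrary Divergences}

Let $\Lc$ be the set of continuous, concave, nondecreasing maps $A\colon[0,1]\to[0,1]$ with $A(1)=1$. Every ROC curve $L_{P,R}$ belongs to $\Lc$. Conversely, $A=L_{U,\nu_A}$, where $U$ is uniform on $[0,1]$ and $\nu_A$ has distribution function $A$. Put $A^{-1}(s)=\min\{t:A(t)\ge s\}$. For $B\in\Lc$, let $A_B$ be the least element of $\Lc$ lying above $B^{-1}\circ L_{P,Q}$.

\begin{prop}\label{prop:roc}
Let $P,Q$ be arbitrary and $A,B\in\Lc$.
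\begin{enumerate}
\item[(i)] Some $R$ satisfies $L_{P,R}\le A$ and $L_{R,Q}\le B$ if and only if $L_{P,Q}\le B\circ A$.
\item[(ii)] Among all $R$ with $L_{R,Q}\le B$, there is one $R_B\in\Cc$ that minimizes $\dv DRP$ for every divergence $D$. It has $L_{P,R_B}=A_B$. If $P$ and $Q$ are not mutually singular, it is determined by
\[
R_B(q>\tau p)=A_B\big(P(q>\tau p)\big),\qquad\tau\ge0.
\]
\item[(iii)] The frontier of any two divergences $D_1,D_2$ is the set of minimal points of
\[
\big\{\big(\dv{D_1}{\nu_{A_B}}U,\ \dv{D_2}U{\nu_B}\big):B\in\Lc\big\}.
\]
\end{enumerate}
\end{prop}

On $n$ points, $R_B$ is obtained by sorting the ratios $q/p$ and computing one concave majorant. This takes $O(n\log n)$ operations and $O(n)$ evaluations of $B^{-1}$.

\section{CONNECTIONS TO EXISTING WORK}

\myparagraph{Precision and recall}
Take $A(t)=\min\{1,t/\rho\}$ and $B(s)=1-\pi+\pi s$ with $\pi,\rho\in(0,1]$. The constraints in Proposition~\ref{prop:roc}(i) become $\rho R\le P$ and $\pi R\le Q$, and the criterion becomes $\pi\le\int\min\{q,\pi p/\rho\}\,d\mu$. This is the theorem of \citet{sajjadi} and \citet{simon}. \citet{siry} relate it to ROC curves and to the frontier of order $\infty$ for general measures.

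\citet[Proposition 7]{djolonga} show that the path of order $\infty$ is a geodesic for $D_\infty$. For positive distributions on a finite set, every $R\in\Cc$ has the same additivity property. Indeed, $p/r$ and $r/q$ are both nondecreasing in $p/q$, so $\dv{D_\infty}PQ=\dv{D_\infty}PR+\dv{D_\infty}RQ$.

\myparagraph{Barycenters}
Power means as minimizers of $\alpha$-divergences go back at least to \citet{amari} and \citet{nielsen}, and \citet{tang} state the aggregation identity for $m$ targets. Scalar equations such as \eqref{eq:mixed} define means of the entropic type studied by \citet{bental}. The first-order condition for one fixed sum of $f$-divergences is classical. What Proposition~\ref{prop:main} adds is an intrinsic description of everything that such conditions produce, together with the fact that this suffices for all divergences.

\myparagraph{Ideas from other fields}
Approximating admissible points by minimizers of weighted sums is the method of \citet{wald} and \citet{abb}. For $m=2$, Proposition~\ref{prop:main}(i) is an analogue of the comonotone improvement theorem in risk sharing \citep{landsberger}. Condition \eqref{eq:balanced}, and its use through a theorem of the alternative, follow the cancellation conditions of \citet{scott} and the trade robustness of \citet{taylor}.

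A similar contrast between two and three coordinates occurs for sets of uniqueness in tomography \citep{flrs}. \citet{he} connect those sets to Blackwell--Pareto optimality in a different problem, the design of mutually independent signals. The polygon in our proof of Proposition~\ref{prop:three}(i) is a standard tomographic example \citep{gardner}, and infinite obstructions like the one in part (ii) are known for sums of three function algebras \citep{sproston}.

The necessity in Proposition~\ref{prop:roc}(i) is the group privacy inequality of \citet{dong}. The sufficiency is a short consequence of its tightness and \eqref{eq:blackwell}. The simultaneous minimizer in part (ii) is an instance of the least favorable distributions of \citet{huber}; we use Proposition~\ref{prop:main} to obtain its form.

\section{PRACTICAL CONSIDERATIONS}

\myparagraph{A universal parametrization}
For two positive densities, $\Cc$ consists of the distributions
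\[
r\propto q\,\exp\big(h(\log(p/q))\big),\qquad h\colon\R\to\R\ \text{nondecreasing and $1$-Lipschitz}.
\]
Given the density ratio, every frontier can therefore be found by optimizing over one function of one variable. Any restriction on $h$ that removes a distribution changes the frontier of some pair of convex divergences.

\myparagraph{Scope}
With three or more references, a monotone homogeneous combination of the densities can be inadmissible. The functions $\varphi_v$ of Lemma~\ref{lem:sep} avoid this, and they give a dense subset of $\Cc$. All our results concern known distributions and an unrestricted $R$. They do not address estimation from samples, for which see \citet{liu}, or frontiers over a prescribed parametric family.

\section{CONCLUSIONS}

The power means that trace R\'enyi frontiers belong to a larger class, the balanced means, which attains the frontiers of all data-processing divergences and is the smallest closed class to do so. For two references, and on finite spaces, it is exactly the admissible set. It remains open to describe which balanced means are admissible for three or more references on an infinite space.

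\begin{thebibliography}{99}\small
\bibitem[Amari(2007)]{amari} S.~Amari. Integration of stochastic models by minimizing $\alpha$-divergence. \emph{Neural Computation}, 19, 2007.
\bibitem[Arrow et~al.(1953)]{abb} K.~Arrow, E.~Barankin, D.~Blackwell. Admissible points of convex sets. \emph{Contributions to the Theory of Games II}, 1953.
\bibitem[Ben-Tal et~al.(1989)]{bental} A.~Ben-Tal, A.~Charnes, M.~Teboulle. Entropic means. \emph{J. Math. Anal. Appl.}, 139, 1989.
\bibitem[Blackwell(1953)]{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.
\bibitem[Djolonga et~al.(2020)]{djolonga} J.~Djolonga, M.~Lucic, M.~Cuturi, O.~Bachem, O.~Bousquet, S.~Gelly. Precision-recall curves using information divergence frontiers. \emph{AISTATS}, 2020. arXiv:1905.10768.
\bibitem[Dong et~al.(2022)]{dong} J.~Dong, A.~Roth, W.~Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84, 2022.
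\bibitem[Fishburn et~al.(1990)]{flrs} P.~Fishburn, J.~Lagarias, J.~Reeds, L.~Shepp. Sets uniquely determined by projections on axes I. \emph{SIAM J. Appl. Math.}, 50, 1990.
\bibitem[Gardner and McMullen(1980)]{gardner} R.~Gardner, P.~McMullen. On Hammer's X-ray problem. \emph{J. London Math. Soc.}, 21, 1980.
\bibitem[He et~al.(2021)]{he} K.~He, F.~Sandomirskiy, O.~Tamuz. Private private information. arXiv:2112.14356.
\bibitem[Huber and Strassen(1973)]{huber} P.~Huber, V.~Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Landsberger and Meilijson(1994)]{landsberger} M.~Landsberger, I.~Meilijson. Co-monotone allocations, Bickel--Lehmann dispersion and the Arrow--Pratt measure of risk aversion. \emph{Ann. Oper. Res.}, 52, 1994.
\bibitem[Liu et~al.(2021)]{liu} L.~Liu, K.~Pillutla, S.~Welleck, S.~Oh, Y.~Choi, Z.~Harchaoui. Divergence frontiers for generative models: sample complexity, quantization effects, and frontier integrals. \emph{NeurIPS}, 2021.
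\bibitem[Nielsen and Nock(2009)]{nielsen} F.~Nielsen, R.~Nock. The dual Voronoi diagrams with respect to representational Bregman divergences. \emph{ISVD}, 2009.
\bibitem[Pillutla et~al.(2023)]{pillutla} K.~Pillutla et al. MAUVE scores for generative models: theory and practice. \emph{JMLR}, 24, 2023.
\bibitem[Sajjadi et~al.(2018)]{sajjadi} M.~Sajjadi, O.~Bachem, M.~Lucic, O.~Bousquet, S.~Gelly. Assessing generative models via precision and recall. \emph{NeurIPS}, 2018.
\bibitem[Scott(1964)]{scott} D.~Scott. Measurement structures and linear inequalities. \emph{J. Math. Psych.}, 1, 1964.
\bibitem[Simon et~al.(2019)]{simon} L.~Simon, R.~Webster, J.~Rabin. Revisiting precision and recall definition for generative model evaluation. \emph{ICML}, 2019.
\bibitem[Siry et~al.(2020)]{siry} R.~Siry, R.~Webster, L.~Simon, J.~Rabin. On the theoretical equivalence of several trade-off curves assessing statistical proximity. arXiv:2006.11809.
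\bibitem[Sproston and Strauss(1992)]{sproston} J.~Sproston, D.~Strauss. Sums of subalgebras of $C(X)$. \emph{J. London Math. Soc.}, 45, 1992.
\bibitem[Tang et~al.(2026)]{tang} D.~Tang, P.~Li, X.~Zhang. Calibrated $\alpha$-barycenters for multiobjective $f$-divergence optimization. arXiv:2610.16819.
\bibitem[Taylor and Zwicker(1992)]{taylor} A.~Taylor, W.~Zwicker. A characterization of weighted voting. \emph{Proc. Amer. Math. Soc.}, 115, 1992.
\bibitem[Torgersen(1991)]{torgersen} E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem[Wald(1950)]{wald} A.~Wald. \emph{Statistical Decision Functions}. Wiley, 1950.
\end{thebibliography}

\appendix
\section{Proofs}

Let $\Kc\supseteq\Cc$ be the set of distributions with density $\varphi(\mathbf p)$ for some mean $\varphi$, balanced or not. By sorting each coordinate and using monotonicity, a balanced mean satisfies \eqref{eq:balanced} for any two lists of $N$ points such that
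\begin{equation}\label{eq:count}
\#\{j:w_i^j>\tau\}\le\#\{j:z_i^j>\tau\}\qquad\text{for all $i$ and all }\tau\ge0.
\end{equation}

\begin{lem}\label{lem:compact}
Every sequence of means has a pointwise convergent subsequence. A pointwise limit $\varphi$ of means $\varphi_n$ is a mean, and it is balanced if the $\varphi_n$ are. If moreover $\int\varphi(\mathbf p)\,d\mu<\infty$, then $\varphi_n(\mathbf p)\to\varphi(\mathbf p)$ in $L^1(\mu)$. The sets $\Kc$ and $\Cc$ are compact, and $\Kc$ is convex.
\end{lem}

\begin{proof}
For nonempty $I\subseteq\{1,\dots,m\}$, let $O_I$ be the set of $z$ whose positive coordinates are exactly those in $I$. For $z\in O_I$ and $\varepsilon>0$ there is a rational $z'\in O_I$ with $z'\le z\le(1+\varepsilon)z'$. Every mean then satisfies
\begin{equation}\label{eq:sandwich}
\varphi(z')\le\varphi(z)\le(1+\varepsilon)\varphi(z').
\end{equation}
Choose a subsequence that converges in $[0,\infty]$ at all rational points. By \eqref{eq:sandwich} it converges everywhere. The defining properties of a mean, and \eqref{eq:balanced}, pass to the limit.

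On $O_I$ we have $\varphi(\one_I)\min_{i\in I}z_i\le\varphi(z)\le\varphi(\one_I)\max_iz_i$. If $\varphi(\mathbf p)$ is integrable, then $\varphi(\one_I)<\infty$ for each $I$ with $\mu(\mathbf p\in O_I)>0$. So there is a constant $C$ with $\varphi_n(\mathbf p)\le C\max_ip_i$ a.e.\ for large $n$, and dominated convergence applies. If all $\varphi_n(\mathbf p)$ are probability densities, their limit is integrable by Fatou's lemma. This proves compactness. Finally, a convex combination of means is a mean.
\end{proof}

For a tuple $v=(v_1,\dots,v_m)$ of bounded nondecreasing functions, write
\[
V(z)=\sum_iv_i(z_i),\qquad J_v(R)=\sum_i\dv{D_{v_i}}R{P_i}.
\]
Say that $v$ \emph{separates} a mean $\varphi$ if $V>0$ on $\{\varphi>1\}$ and $V<0$ on $\{\varphi<1\}$. Call $v$ \emph{regular} if each $v_i$ is also continuous and strictly increasing, and $V(0)<0$.

\begin{lem}\label{lem:sep}
\begin{enumerate}
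\item[(a)] If $v$ separates $\varphi$ and $R^*$ has density $\varphi(\mathbf p)$, then $R^*$ is the unique minimizer of $J_v$. In particular it is admissible.
\item[(b)] If $v$ is regular, then $\varphi_v(z)=\sup\{s>0:V(z/s)>0\}$, with $\sup\emptyset=0$, is a finite balanced mean, and $\varphi_v-1$ has the same sign as $V$.
\item[(c)] Let $\Bc\subseteq\Cc$ be the set of distributions with density $\varphi_v(\mathbf p)$ for a regular $v$. If all $v_i$ are bounded, continuous and strictly increasing, then $J_v$ has a unique minimizer, and it lies in $\Bc$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For any $R$, with $\mu$ dominating $R$ as well,
\[
J_v(R)-J_v(R^*)=\int\int_{r(x)}^{r^*(x)}V(\mathbf p(x)/s)\,ds\,d\mu(x).
\]
Since $\varphi(\mathbf p/s)=r^*/s$, the integrand is positive for $s<r^*$ and negative for $s>r^*$. The inner integral is therefore positive wherever $r\ne r^*$. Any $R$ that dominates $R^*$ has $J_v(R)\le J_v(R^*)$, and so equals $R^*$.

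(b) For $z\ne0$, the map $s\mapsto V(z/s)$ is continuous and strictly decreasing, with the negative limit $V(0)$ at infinity. This gives finiteness and the claim about signs. Monotonicity and homogeneity are immediate. If \eqref{eq:balanced} failed, some $t>0$ would satisfy $V(w^j/t)>0>V(z^j/t)$ for all $j$. But $\sum_jV(w^j/t)=\sum_jV(z^j/t)$.

(c) For $c>V(0)$, subtracting $c$ from $v_1$ gives a regular tuple without changing $J_v$. Let $\varphi^c$ be its mean. We have $V(z/s)>c$ for $s<\varphi^c(z)$ and $V(z/s)<c$ for $s>\varphi^c(z)$. Hence $\varphi^c(z)$ is continuous and nonincreasing in $c$. It vanishes identically for large $c$, and for $z\neq0$ it increases to $\infty$ as $c\downarrow V(0)$. Also $\varphi^c(\mathbf p)\le\varphi^c(\one)\max_ip_i$ is integrable. So $c\mapsto\int\varphi^c(\mathbf p)\,d\mu$ is continuous, takes the value $0$, and is unbounded. Choose $c$ for which it equals $1$, and apply (a) and (b).
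\end{proof}

\begin{lem}\label{lem:scalar}
Let $G_1,\dots,G_n$ be convex $[0,\infty]$-valued functions of a distribution on $\X$ that are lower semicontinuous on $\Kc$. Suppose that for each $\omega\in(0,\infty)^n$ the sum $\sum_j\omega_jG_j$ has a unique minimizer $R^\omega$, and that $R^\omega\in\Kc$. If all $G_j(R)$ are finite and $\varepsilon>0$, then some $\omega$ satisfies $G_j(R^\omega)\le G_j(R)+\varepsilon$ for all $j$.
\end{lem}

\begin{proof}
Put $g_j=G_j-G_j(R)$ and $\Phi=\sum_je^{\tau g_j}$, where $\tau>0$. Every $R^\omega$ has finite $g_j$, by comparison with $R$. So $\Phi$ attains a finite minimum on $\Kc$, at some $\bar R$. Set $\omega_j=e^{\tau g_j(\bar R)}$. By convexity of $\Kc$ and of the $g_j$, for $t\in[0,1]$,
\[
\sum_j\omega_j\le\Phi\big((1-t)\bar R+tR^\omega\big)\le\sum_j\omega_j\exp\big(\tau t\,[g_j(R^\omega)-g_j(\bar R)]\big).
\]
Differentiating the right side at $t=0$ gives $\sum_j\omega_jg_j(\bar R)\le\sum_j\omega_jg_j(R^\omega)$. Thus $\bar R=R^\omega$, and comparison with $R$ yields
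\[
\sum_jg_j(\bar R)\,e^{\tau g_j(\bar R)}\le0 .
\]
Each term is at least $-1/(e\tau)$, and a positive $g_j(\bar R)$ is at most its own term. Hence $g_j(\bar R)\le n/(e\tau)$ for all $j$. Take $\tau$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Part (i).} For rational $\tau>0$ and $k\in\mathbb N$, let $v_{\tau,k}(t)=\frac12+\frac1\pi\arctan(k(t-\tau))$. Enumerate the functions $\dv{D_{v_{\tau,k}}}\cdot{P_i}$ as $G_1,G_2,\dots$, so that the first $m$ involve all indices $i$. For $n\ge m$, a positive combination of $G_1,\dots,G_n$ has the form $J_v$ with $v$ as in Lemma~\ref{lem:sep}(c).

Given $R$, Lemma~\ref{lem:scalar} provides $R_n\in\Bc$ with $G_j(R_n)\le G_j(R)+1/n$ for $j\le n$. A subsequence converges to some $R^*\in\Cc$, and by continuity $G_j(R^*)\le G_j(R)$ for every $j$. As $k\to\infty$, dominated convergence in \eqref{eq:Dv} gives $\dv{E_{1/\tau}}{R^*}{P_i}\le\dv{E_{1/\tau}}R{P_i}$. Since $E_\gamma$ is continuous in $\gamma$, \eqref{eq:blackwell} shows that $R^*$ dominates $R$.

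\medskip
\emph{Part (ii).} The members of $\Bc$ are admissible, and by (i) every admissible distribution is in the compact set $\Cc$. It remains to show that $\Bc$ is dense in $\Cc$.

Let $\varphi$ be balanced with $\int\varphi(\mathbf p)\,d\mu=1$. Exhaust the rational points of $[0,\infty)^m$ by increasing finite sets $Y_n$, where $Y_1$ contains $0$ and a point with $\varphi>1$. Put $Y_n^+=Y_n\cap\{\varphi>1\}$ and $Y_n^-=Y_n\cap\{\varphi<1\}$. Regard the numbers $v_i(t)$, where $t$ is the $i$-th coordinate of a point of $Y_n$, as unknowns in the system
\[
V(w)-V(z)>0\quad(w\in Y_n^+,\ z\in Y_n^-),\qquad v_i(t')-v_i(t)>0\quad(t'>t).
\]
Suppose that it has no solution. By Gordan's theorem, a nontrivial nonnegative combination of the left sides vanishes identically. The system has integer coefficients, so we may take the multipliers to be integers. List the pairs $(w^j,z^j)$, $j\le N$, that occur in this combination, with multiplicity. Evaluating it at $v_i(t)=t$ shows that $N\ge1$. Evaluating it at $v_i=\one\{\cdot>\tau\}$, with the other functions zero, gives \eqref{eq:count}. Then $1<\min_j\varphi(w^j)\le\max_j\varphi(z^j)<1$, a contradiction.

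So a solution exists. Add a constant to $v_1$ so that $V>0$ on $Y_n^+$ and $V<0$ on $Y_n^-$. Extend each $v_i$ to a bounded, continuous, strictly increasing function. As $0\in Y_n^-$, the resulting tuple is regular. Its mean $\varphi_n$ exceeds $1$ on $Y_n^+$ and is below $1$ on $Y_n^-$.

If $0<t<\varphi(z)$, then \eqref{eq:sandwich} gives a rational $z'\le z/t$ with $\varphi(z')>1$. Hence $\varphi_n(z)\ge t\varphi_n(z')>t$ for large $n$. In the same way, if $t>\varphi(z)$, then a rational $z'\ge z/t$ with $\varphi(z')<1$ shows that $\varphi_n(z)<t$ for large $n$. Thus $\varphi_n\to\varphi$ pointwise. By Lemma~\ref{lem:compact}, $\varphi_n(\mathbf p)\to\varphi(\mathbf p)$ in $L^1$, and $Z_n=\int\varphi_n(\mathbf p)\,d\mu\to1$. Finally, $\varphi_n/Z_n$ is the mean of the regular tuple $(v_i(\cdot/Z_n))_i$, so it defines a member of $\Bc$.

\medskip
\emph{Part (iii) for $m=2$.} By Lemma~\ref{lem:sep}(a), it suffices to separate an arbitrary mean $\varphi$. Let $\theta$ be the measure on $[0,\infty)$ with a unit atom at $0$ and density $e^{-y}$ elsewhere. Define
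\[
v_1(u)=\theta\{y:\varphi(u,y)>1\},\qquad v_2(y)=-e^{-y}\ \ (y>0),\qquad v_2(0)=-\tfrac32 .
\]
Both functions are bounded and nondecreasing.

Let $y>0$. If $\varphi(u,y)>1$, then $\varphi(u,ty)\ge t\varphi(u,y)>1$ for some $t<1$, so $v_1(u)\ge e^{-ty}>e^{-y}$. If $\varphi(u,y)<1$, then $\varphi(u,ty)\le t\varphi(u,y)<1$ for some $t>1$, so $v_1(u)\le e^{-ty}<e^{-y}$. For $y=0$, we have $v_1(u)=2$ if $\varphi(u,0)>1$, and $v_1(u)\le1$ if $\varphi(u,0)<1$. In every case $V$ has the required sign.

\medskip
\emph{Part (iii) for finite $\X$.} Let $\mu$ be counting measure, and let $r=\varphi(\mathbf p)$ with $\varphi$ balanced. Suppose that $R'\ne R$ dominates $R$, and put $\delta=r'-r$. For $\tau>0$, applying \eqref{eq:Dv} with $v=\one\{\cdot>\tau\}$ gives
\[
\sum_x\int_{r'(x)}^{r(x)}\one\{p_i(x)>\tau s\}\,ds\le0 .
\]
Bounding each term from below, we get for all $i$ and $\tau>0$
\begin{equation}\label{eq:finite}
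\sum_{x:\ \delta(x)<0,\ p_i(x)\ge\tau r(x)}|\delta(x)|\ \le\sum_{y:\ \delta(y)>0,\ p_i(y)>\tau r(y)}\delta(y).
\end{equation}
Keep the index sets fixed and regard the numbers $|\delta(x)|$, for $\delta(x)\neq0$, as nonnegative unknowns. The finitely many distinct inequalities \eqref{eq:finite}, together with $\sum_x\delta(x)=0$, define a nonzero rational polyhedral cone. It contains a nonzero integer point. Using its entries as multiplicities, we obtain lists $x_1,\dots,x_N$ in $\{\delta<0\}$ and $y_1,\dots,y_N$ in $\{\delta>0\}$, with $N\geq1$.

Note that $r(x_j)>0$, and put $w^j=\mathbf p(x_j)/r(x_j)$ and $z^j=\mathbf p(y_j)/(r(y_j)+\eta)$. Choose $\eta>0$ so small that $p_i(y_j)>\tau r(y_j)$ implies $z_i^j>\tau$ whenever $\tau$ is one of the positive coordinates of the points $w^1,\dots,w^N$. For these $\tau$, \eqref{eq:finite} gives $\#\{j:w_i^j\ge\tau\}\le\#\{j:z_i^j>\tau\}$. This implies \eqref{eq:count}: given a threshold there, use the smallest $w_i^j$ that exceeds it, if there is one. But $\varphi(w^j)=1$ and $\varphi(z^j)=r(y_j)/(r(y_j)+\eta)<1$ for all $j$, which contradicts \eqref{eq:balanced}.
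\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
\emph{A general construction.} Let $\X$ be a countable subset of $\{x\in\R^3:x_1+x_2+x_3=0\}$. Call a summable $\beta\colon\X\to\R$ \emph{null} if $\sum_{x:\,x_i=t}\beta(x)=0$ for all $i$ and $t$. Call a finite $F\subseteq\X$ \emph{free} if it supports no nonzero null function.

Suppose that $\delta$ is null and nowhere zero. To the values $t$ of the coordinates, assign disjoint intervals $[g_t-\varepsilon_t,g_t+\varepsilon_t]\subseteq[1,2]$ with $\varepsilon_t>0$, arranged in the same order as the values. Put $\varepsilon(x)=\min_i\varepsilon_{x_i}$, and assume that $C=\sum_x|\delta(x)|/\varepsilon(x)$ is finite. Define
\[
r=\frac{|\delta|}{C\varepsilon},\qquad a_i(x)=g_{x_i}+\varepsilon_{x_i}\sgn\delta(x),\qquad p_i=\frac{ra_i}{Z_i},
\]
where $Z_i$ normalizes $p_i$. We claim two things.

First, $R$ is inadmissible. Let $r'=r+\delta/(4C)=r\,(1+\varepsilon\sgn\delta/4)$, which is a probability vector, and let $s$ lie between $r(x)$ and $r'(x)$. Since $a_i\le2$ and $\varepsilon\le1/2$, we have
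\[
Z_ip_i/s\ge a_i-\varepsilon/2\ge g_{x_i}\ \text{ if }\delta(x)>0,\qquad
Z_ip_i/s\le a_i+\varepsilon\le g_{x_i}\ \text{ if }\delta(x)<0 .
\]
So for every bounded nondecreasing $v$,
\[
\dv{D_v}{R'}{P_i}-\dv{D_v}R{P_i}\le-\frac1{4C}\sum_xv(g_{x_i}/Z_i)\,\delta(x)=0 .
\]
By \eqref{eq:blackwell}, $R'$ dominates $R$.

Second, on every nonempty free set $F$, the density $r$ agrees with a balanced mean of $\mathbf p$. The linear map that sends three functions $u_1,u_2,u_3$ to $(\sum_iu_i(x_i))_{x\in F}$ is onto, because freeness says that its transpose is injective. Choose the $u_i$ with $\sum_iu_i(x_i)=-3\sgn\delta(x)$ on $F$, and set
\[
v_i\big(a_i(x)/Z_i\big)=x_i+\eta\big(u_i(x_i)+\sgn\delta(x)\big),\qquad x\in F .
\]
This is well defined, since $a_i(x)$ determines $x_i$ and $\sgn\delta(x)$. It is strictly increasing for small $\eta>0$. Extend each $v_i$ to a bounded, continuous, strictly increasing function on $[0,\infty)$. Then $V(\mathbf p/r)=0$ on $F$. In particular $V(0)<0$, and Lemma~\ref{lem:sep}(b) gives $\varphi_v(\mathbf p)=r$ on $F$.

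\medskip
\emph{Part (i).} For $n\ge3$, let $\X$ consist of the $2n$ distinct points
\[
\Big(\cos\tfrac{\pi(j+1/2)}n,\ -2\cos\tfrac\pi n\cos\tfrac{\pi(j-1/2)}n,\ \cos\tfrac{\pi(j-3/2)}n\Big),\qquad j\in\mathbb Z_{2n},
\]
whose coordinates sum to zero. The level sets of the three coordinates are the pairs $\{j,-1-j\}$, $\{j,1-j\}$ and $\{j,3-j\}$. So $\delta(j)=(-1)^j$ is null. Any null $\beta$ satisfies $\beta(j+2)=-\beta(-1-j)=\beta(j)$ and $\beta(1)=-\beta(0)$, and is therefore a multiple of $\delta$. Thus every proper subset is free.

The construction gives an inadmissible $R$, which is outside $\Cc$ by Proposition~\ref{prop:main}(iii). Since $r$ agrees with a mean of $\mathbf p$ on each pair of points, $t\,\mathbf p(y)\le\mathbf p(x)$ implies $t\,r(y)\le r(x)$. Hence the mean $\varphi(z)=\max_yr(y)\min_iz_i/p_i(y)$ satisfies $\varphi(\mathbf p)=r$ everywhere.

\medskip
\emph{Part (ii).} Let $\X$ consist of
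\begin{itemize}
\item the origin, with $\delta=2$;
\item the three cyclic shifts of $(1,0,-1)$, with $\delta=-2$;
\item for each $t=\pm2^n$, $n\ge0$, the three cyclic shifts of $(t,t,-2t)$, with $\delta=(-1/2)^n$.
\end{itemize}
In each coordinate, the level sums are $2-2$ at $0$, then $-2+2$ at $\pm1$, and $2(-1/2)^n+(-1/2)^{n-1}$ at $\pm2^n$ for $n\ge1$. So $\delta$ is null. Intervals with $\varepsilon_{\pm2^n}$ proportional to $(n+1)^{-2}$ fit into $[1,2]$ and give $C<\infty$.

Every finite set is free. To see this, let $\beta$ be null with finite support. If the support contained a shift of some $(t,t,-2t)$, take one with $|t|$ maximal. It would be the only point of the support on its level $-2t$, which is impossible. Each shift of $(1,0,-1)$ is then alone on its level $1$, and finally the origin is alone on its level $0$. So $\beta=0$.

Exhaust $\X$ by finite sets, and take balanced means of $\mathbf p$ that agree with $r$ on them. By Lemma~\ref{lem:compact}, a subsequence converges to a balanced mean $\varphi$ with $\varphi(\mathbf p)=r$. Thus $R\in\Cc$, although $R$ is inadmissible.
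\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:renyi}]
Put $F_i(s,p)=\int_s^p\ell_{b_i}(p/u)\,du\in[0,\infty]$ and $G_i(R)=\int F_i(r,p_i)\,d\mu$. For $b_i\notin\{0,1\}$, integration gives
\[
G_i(R)=\frac{1-\int p_i^{b_i}r^{1-b_i}\,d\mu}{b_i(1-b_i)},
\]
with the usual conventions at zeros. For $b_i=1$ we get $\dv{D_{\rm KL}}{P_i}R$, and for $b_i=0$ we get $\dv{D_{\rm KL}}R{P_i}$. So $G_i$ is a strictly increasing function of the $i$-th objective, and is finite when that objective is. It is convex, and lower semicontinuous by Fatou's lemma.

Let $\mathcal D$ be the set of distributions at which all $G_i$ are finite. We may assume that it is nonempty. Let $S$ be the set of $x$ such that $p_i(x)=0$ for some $i$ with $b_i\le0$. Both the members of $\mathcal D$ and the distributions $R_\lambda$ give no mass to $S$.

Each $\varphi_\lambda$ is a mean with $\min_iz_i\le\varphi_\lambda(z)\le\max_iz_i$. For $x\notin S$, the sum $\sum_i\lambda_i\ell_{b_i}(p_i(x)/s)$ is finite and continuous in $\lambda$. As a function of $s$, it is either strictly decreasing or a negative constant. It is therefore positive for $s<\varphi_\lambda(\mathbf p(x))$ and negative for $s>\varphi_\lambda(\mathbf p(x))$, and $\varphi_\lambda(\mathbf p(x))$ is continuous in $\lambda$.

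The normalizer $Z_\lambda=\int\varphi_\lambda(\mathbf p)\,d\mu$ is positive. This is clear under the first hypothesis. Under the second, $\varphi_\lambda(z)>0$ as soon as some $\lambda_iz_i>0$. By dominated convergence, $Z_\lambda$ and $R_\lambda\in\Kc$ are continuous on $\Delta$.

\emph{Each $R_\lambda$ is optimal.} Set $Z=Z_\lambda$, $\omega_i=\lambda_iZ^{-b_i}$ and $c=\sum_i\lambda_i\ell_{b_i}(1/Z)$, and omit terms with $\lambda_i=0$ from the sums below. The identity $\ell_b(t/Z)=Z^{-b}\ell_b(t)+\ell_b(1/Z)$ shows that, off $S$,
\[
\frac d{ds}\Big(\sum_i\omega_iF_i(s,p_i)-cs\Big)=-\sum_i\lambda_i\,\ell_{b_i}\Big(\frac{p_i}{Zs}\Big).
\]
The function in parentheses is continuous at $s=0$ in the extended sense, and so has its unique minimum over $s\ge0$ at $s=r_\lambda$. Integrating, we obtain
\begin{equation}\label{eq:opt}
\sum_i\omega_iG_i(R_\lambda)<\sum_i\omega_iG_i(R)\qquad\text{for all }R\in\mathcal D\setminus\{R_\lambda\}.
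\end{equation}
If the objectives of $R_\lambda$ are finite, then no other distribution is at least as good in all of them.

\emph{No other distribution is needed.} Given $\omega\in(0,\infty)^m$, let $\lambda(t)\in\Delta$ be proportional to $(\omega_it^{b_i})_i$ for $t>0$. The map $t\mapsto Z_{\lambda(t)}$ is continuous and takes values in a compact subset of $(0,\infty)$, so it has a fixed point. At that point, the weights in \eqref{eq:opt} are proportional to $\omega$. Hence $\sum_i\omega_iG_i$ has a unique minimizer, and it is some $R_\lambda$.

For $R\in\mathcal D$, Lemma~\ref{lem:scalar} now gives $\lambda^n\in\Delta$ with $G_i(R_{\lambda^n})\le G_i(R)+1/n$ for all $i$. If $\lambda$ is a limit point of this sequence, lower semicontinuity gives $G_i(R_\lambda)\le G_i(R)$ for all $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
If (ii) holds, then $\psi_\kappa=\varphi_\lambda$ with $\lambda\propto(\kappa c_1,c_2)$, and (i) follows from Proposition~\ref{prop:renyi}.

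Assume (i), fix $\kappa$, and let $\Gamma=\{w\in(0,\infty)^2:\kappa v_1(w_1)+v_2(w_2)=0\}=\{\psi_\kappa=1\}$. For a positive pair $(P,Q)$, put $Z=\sum_x\psi_\kappa(p,q)$ and $w(x)=(p,q)/\psi_\kappa(p,q)\in\Gamma$. The normalized distribution is Pareto optimal and lies in the interior of the simplex. So some nontrivial combination of the two gradients $-v_1(p/r)$ and $-v_2(q/r)$ is constant in $x$. In other words,
\begin{equation}\label{eq:collinear}
\text{the points }\big(v_1(Zw_1(x)),\,v_2(Zw_2(x))\big),\ x\in\X,\text{ are collinear.}
\end{equation}

\emph{Case A: $Z=1$ for all pairs.} Then $\psi_\kappa(1,Y)$ has expectation $1$ for every positive two-valued random variable $Y$ with expectation $1$. Hence $\psi_\kappa(1,\cdot)$ is affine, and $\Gamma$ is the part in the open quadrant of a line through $(1,1)$. The slope of this line is $-k$, where $k=\kappa v_1'(1)/v_2'(1)$. Differentiating $\kappa v_1(1+s)+v_2(1-ks)=0$ gives
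\begin{equation}\label{eq:caseA}
v_1'(1+s)/v_1'(1)=v_2'(1-ks)/v_2'(1),\qquad-1<s<1/k .
\end{equation}

\emph{Case B: some pair has $Z=Z_0\ne1$.} Fix $t$ strictly between $1$ and $Z_0$, and three points of $\Gamma$. Some pair has these three points among its $w(x)$: assign small masses in the prescribed ratios to three atoms, and put the remaining mass on a fourth. Mix this pair, with a small weight and on disjoint alphabets, with the pair having $Z=Z_0$ and with a pair $P=Q$. Since $Z$ is affine in the mixing weights, we can arrange that $Z=t$. By \eqref{eq:collinear}, the whole image of $\Gamma$ under $w\mapsto(v_1(tw_1),v_2(tw_2))$ therefore lies on a line.

Write $u_i(\xi)=v_i(e^\xi)$ and $U_i=(\log u_i')''$. In logarithmic coordinates, $\Gamma$ is the graph of $\zeta(\xi)=u_2^{-1}(-\kappa u_1(\xi))$, and $\zeta'=-\kappa u_1'(\xi)/u_2'(\zeta)$. For $s$ strictly between $0$ and $\log Z_0$, the slope $u_2'(\zeta+s)\,\zeta'/u_1'(\xi+s)$ does not depend on $\xi$. Take the logarithm of its absolute value, differentiate in $s$ and in $\xi$, and let $s\to0$. This gives
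\begin{equation}\label{eq:caseB}
U_1(\xi)=U_2(\zeta)\,\zeta'=-\kappa\,u_1'(\xi)\,U_2(\zeta)/u_2'(\zeta).
\end{equation}

Now choose $\kappa_n\to0$, all in the same case. In Case A, passing to the limit in \eqref{eq:caseA} shows that $v_1'$ is constant, so $v_1=c_1\ell_1$. In Case B, for each fixed $\xi\in\R$ the value $\zeta(\xi)$ is defined for large $n$ and tends to $0$. Then \eqref{eq:caseB} gives $U_1(\xi)=0$. Thus $u_1'(\xi)=c_1e^{b_1\xi}$, that is, $v_1=c_1\ell_{b_1}$. Exchanging the two indices gives the claim for $v_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:roc}]
\emph{Part (i).} If $R$ exists, every test $\psi$ satisfies $\int\psi\,dQ\le B(\int\psi\,dR)\le B(A(\int\psi\,dP))$.

Conversely, suppose that $L_{P,Q}\le B\circ A$. Since $B\circ A\in\Lc$, \eqref{eq:blackwell} gives a kernel $K$ with $KU=P$ and $K\nu_{B\circ A}=Q$. Put $R=K\nu_A$. Then $L_{P,R}\le L_{U,\nu_A}=A$. The map $A^{-1}$ pushes $U$ forward to $\nu_A$, and $\nu_B$ forward to $\nu_{B\circ A}$. Hence $L_{R,Q}\le L_{\nu_A,\nu_{B\circ A}}\le L_{U,\nu_B}=B$.

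\emph{Part (ii).} The curve $A_B$ exists because a pointwise infimum of members of $\Lc$ is in $\Lc$. Indeed, it is concave, nondecreasing, upper semicontinuous, and at least the identity, and so it is continuous at both endpoints.

The condition $L_{P,Q}\le B\circ A$ is equivalent to $B^{-1}\circ L_{P,Q}\le A$, that is, to $A_B\le A$. By (i), every $R$ with $L_{R,Q}\le B$ has $L_{P,R}\ge A_B$, and some such $R$ attains equality. By Proposition~\ref{prop:main}(i), we may replace it by some $R_B\in\Cc$. By \eqref{eq:blackwell}, $R_B$ minimizes every $\dv D\cdot P$ subject to the constraint.

Let $r=\varphi(p,q)$ be its density. If $P$ and $Q$ are not mutually singular, integrability forces $\varphi(1,1)<\infty$, so $\varphi$ is finite. With $\gamma=\varphi(1,\tau)$, we have $r\ge\gamma p$ on $\{q>\tau p\}$ and $r\le\gamma p$ elsewhere. The Neyman--Pearson lemma gives $R_B(q>\tau p)=L_{P,R_B}(P(q>\tau p))$, which is the stated formula. These values determine $R_B$, because its density with respect to $P+Q$ is a function of $q/p\in[0,\infty]$.

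\emph{Part (iii).} By (ii) and \eqref{eq:blackwell}, the point indexed by $B$ lies above the objective vector of $R_B$. Conversely, the objective vector of any $R$ lies above the point indexed by $B=L_{R,Q}$. The two sets therefore have the same minimal points.
\end{proof}

\end{document}
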